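\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathscr{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof that the isotonic correction of an estimator\\
of a multivariate monotone function is asymptotically negligible}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimator of a monotone function of several variables can be made monotone
by isotonic regression over a grid. Westling, van der Laan and Carone showed
that this step is uniformly negligible when the target is Lipschitz, its slope
is bounded away from zero, and the estimation error satisfies a local
equicontinuity condition. We give a short, self-contained proof of their
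theorem. The original proof bounds the distance across which monotonicity can
fail, and then localizes the max--min formula for isotonic regression. We bound
the amount by which monotonicity can fail, after which it is enough to compare
the least-squares fit with a single competitor. The argument is deterministic
and gives an explicit finite-sample bound. It also covers corrections by
monotone envelopes and by rearrangement over the grid.
\end{abstract}

\section{Introduction}

\subsection{Background}

Distribution functions, growth curves and many other statistical targets are
known to be monotone in each of their arguments. Natural estimators of these
targets, such as doubly robust and local linear estimators, need not share this
property. One remedy is to replace the initial estimator $\theta_n$ by its
least-squares monotone fit over a fine grid, extended by interpolation to a
function $\theta_n^*$ on the whole domain. Inference is then straightforward if
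$\theta_n^*$ inherits the limit theory of $\theta_n$.

The main theorem of \citet[Theorem~2]{westling} gives conditions under which it
does: the uniform distance between $\theta_n^*$ and $\theta_n$ is
$o_P(r_n^{-1})$, where $r_n$ is the rate of interest. Their condition on the
estimation error involves only its increments over distances of order
$r_n^{-1}$. It therefore accommodates kernel estimators whose rescaled errors
have no tight weak limit.

\subsection{Contribution and organization of the article}

In this article, we prove that theorem, in every dimension and with no added
assumption, from two observations. Let $\eps_n$ be the largest increment of the
estimation error over distances smaller than $r_n^{-1}$.
\begin{enumerate}
\item Once $r_n\eps_n$ is below the minimal slope of the target, $\theta_n$
never decreases by more than $\eps_n$ between two ordered points, however far
apart they are.
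\item A function that never decreases by more than $\eps$ is moved by at most
$\eps$ by isotonic regression.
\end{enumerate}
The first follows from the triangle inequality, and the second from the
definition of a least-squares fit. No outside result is invoked. We state the
theorem and these two lemmas in Section~\ref{sec:main}, and record two
by-products in Section~\ref{sec:refined}. The complete proof of the theorem is
Appendix~\ref{app:main}.

\subsection{Alternative proofs and related results}

\citet{westling} work with the largest distance $\kappa_n$ between points
$s\le t$ such that $\theta_n(t)\le\theta_n(s)$. Their proof has three lemmas.
One controls the oscillation of $\theta_n$ at small random scales, and another
shows that $\kappa_n=o_P(r_n^{-1})$. The third bounds the correction by the
oscillation of $\theta_n$ at scale $\kappa_n$. It starts from the max--min
representation of isotonic regression in terms of upper and lower sets
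\citep[Theorem~1.4.4]{robertson}, and shows by a case analysis that the relevant
extremal sets can be localized. More recently, \citet{shi} obtained a local
univariate result in a similar spirit, by bounding the widths of the pooled
blocks of the fit. Our proof needs no representation of the fit, no localization
and no random scale.

Our ingredients have precedents. The subdivision of a segment in
Lemma~\ref{lem:drop} is the usual proof that a modulus of continuity is
subadditive, and \citet{westling} also subdivide a segment to bound $\kappa_n$.
For a totally ordered set, Lemma~\ref{lem:clip} is the first part of Lemma~4 of
\citet{yang}, whose term ``$\eps$-monotone'' we adopt. They use it to allow a
nearly monotone signal in a regression model. Our proof of Lemma~\ref{lem:clip}
combines two classical devices. One is the monotone envelope, which appears in
uniform approximation by monotone functions \citep{ubhaya}, and which
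\citet{daouia} used as a correction in its own right, proving asymptotic
equivalence under uniform asymptotic equicontinuity. The other is the truncation
argument showing that isotonic regression respects monotone bounds
\citep[see][Chapter~1]{robertson}. Our contribution is to notice that these
elementary facts suffice for the whole theorem, once violations of monotonicity
are measured by their depth rather than their width.

\section{Main results}\label{sec:main}

\subsection{Definitions and statistical setup}

Let $\T:=[0,1]^d$; nothing below changes for another bounded rectangle. We
write $\|t\|:=\max_j|t_j|$, and $s\le t$ when $s_j\le t_j$ for all $j$. For a
real function $f$ on a set $S$, put $\|f\|_S:=\sup_{t\in S}|f(t)|$. When $S$ is
partially ordered and $\eps\ge0$, we call $f$ \emph{$\eps$-monotone} if
\[
f(s)\le f(t)+\eps\qquad\text{whenever } s\le t,
\]
and \emph{monotone} if this holds with $\eps=0$. When $S$ is also finite, the
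\emph{isotonic regression} $f^*$ of $f$ is the minimizer of
$\sum_{t\in S}[g(t)-f(t)]^2$ over monotone functions $g$ on $S$.

Let $\theta_0:\T\to\mathbb{R}$ be monotone, let $\theta_n$ be an estimator of
$\theta_0$, and write $Z_n:=\theta_n-\theta_0$. We make no assumption on how the
data are sampled, and read probabilities as outer probabilities if
measurability fails. Let $\T_n\subset\T$ be a finite, nonempty and possibly
random grid, with mesh $\omega_n:=\sup_{t\in\T}\min_{s\in\T_n}\|t-s\|$.

On $\T_n$, the corrected estimator $\theta_n^*$ is the isotonic regression of
the restriction of $\theta_n$ to $\T_n$. It is extended to $\T$ by
$\theta_n^*=I_n\theta_n^*$, where
\[
I_nf(t):=\sum_{s\in\T_n}\lambda_n(t,s)f(s).
\]
For each $t$, the weights $\lambda_n(t,s)$ are nonnegative, sum to one, and
vanish unless $\|t-s\|\le2\omega_n$. For $t\in\T_n$, we take $\lambda_n(t,t)=1$.

This includes the construction of \citet{westling}. They take $\T_n$ to be a
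rectangular lattice and average over the vertices of a cell containing $t$, and
the sides of such a cell have length at most $2\omega_n$. They minimize over
monotone functions on all of $\T$, which gives the same values on the grid.
Indeed, every monotone $g$ on $\T_n$ has the bounded monotone extension
$t\mapsto\max\{g(s):s\in\T_n,\ s\le t\}$, an empty maximum being read as
$\min g$.

\subsection{Properties of the projected estimator}

For a deterministic positive sequence $r_n\to\infty$, the conditions are as
follows:
\begin{description}
\item[(A)] $r_n\sup_{\|t-s\|<\delta/r_n}|Z_n(t)-Z_n(s)|\to0$ in probability for
each $\delta>0$;
\item[(B)] for some $K_1<\infty$, we have
$|\theta_0(t)-\theta_0(s)|\le K_1\|t-s\|$ for all $s,t\in\T$;
\item[(C)] for some $K_0>0$, we have $\theta_0(t)-\theta_0(s)\ge K_0\|t-s\|$ for
all $s\le t$ in $\T$.
\end{description}
We also define
\[
\eps_n:=\sup_{\|t-s\|<1/r_n}|Z_n(t)-Z_n(s)|
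\qquad\text{and}\qquad
E_n:=\{r_n\eps_n\le K_0,\ 2r_n\omega_n<1\}.
\]
Part (ii) of the following result is Theorem~2 of \citet{westling}, and part
(i) is the finite-sample form in which we prove it.

\begin{theorem}\label{thm:main}
Suppose that (B) and (C) hold.
\begin{itemize}
\item[(i)] On the event $E_n$,
\[
\|\theta_n^*-\theta_n\|_{\T_n}\le\eps_n
\qquad\text{and}\qquad
\|\theta_n^*-\theta_n\|_{\T}\le2\eps_n+2K_1\omega_n.
\]
\item[(ii)] If in addition (A) holds and $\omega_n=o_P(r_n^{-1})$, then
$\|\theta_n^*-\theta_n\|_{\T}=o_P(r_n^{-1})$.
\end{itemize}
\end{theorem}

Conditions (A) and (B) are those of \citet{westling}. Their condition (C) is
printed as $|\theta_0(t)-\theta_0(s)|\ge K_0\|t-s\|$ for all pairs $s,t$, which
implies ours because $\theta_0$ is monotone. Their proof, too, uses only ordered
pairs, and this reading is needed for the theorem to have content when $d\ge2$.
Under the all-pairs version, the values of $\theta_0$ on $\{0,1/N,\dots,1\}^d$
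would be $K_0/N$-separated. They would then span at least
$K_0[(N+1)^d-1]/N$ for every $N$, which for $d\ge2$ is impossible since
$\theta_0$ is bounded.

Theorem~\ref{thm:main} rests on two lemmas. The first concerns only the initial
estimator, and says that the growth of $\theta_0$ absorbs all but one of the
small increments of $Z_n$ along a segment.

\begin{lemma}\label{lem:drop}
If (C) holds and $r_n\eps_n\le K_0$, then $\theta_n$ is $\eps_n$-monotone on
$\T$.
\end{lemma}

The second concerns only the projection.

\begin{lemma}\label{lem:clip}
If $f$ is $\eps$-monotone on a finite partially ordered set $S$, then
$\|f^*-f\|_S\le\eps$.
\end{lemma}

Together, the lemmas give the bound on the grid. Condition (B) and the mesh
enter only through interpolation. The proofs are in Appendix~\ref{app:main}.

\section{Refined results from the same argument}\label{sec:refined}

The two results in this section are not needed for Theorem~\ref{thm:main}. They
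are proved in Appendix~\ref{app:cor}.

\subsection{Other correction procedures}

Call a map $\Phi:\mathbb{R}^{\T_n}\to\mathbb{R}^{\T_n}$ \emph{admissible} if
$\Phi f=f$ for every monotone $f$, and $\Phi f\le\Phi g$ whenever $f\le g$.
These are the invariance and order preservation properties of \citet{chen}.

\begin{corollary}\label{cor:other}
Theorem~\ref{thm:main} remains true if isotonic regression is replaced by any
admissible map in the definition of $\theta_n^*$.
\end{corollary}

The envelope maps, which send $f$ to $t\mapsto\max_{s\le t}f(s)$ and to
$t\mapsto\min_{s\ge t}f(s)$, are admissible. On a rectangular lattice, so is the
map that sorts the values along every line parallel to a given axis, because
order statistics are non-decreasing in each entry. Compositions and convex
combinations of admissible maps are admissible. Corollary~\ref{cor:other} thus
covers the grid versions of the corrections of \citet{daouia} and of the
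averaged multivariate rearrangements of \citet{chernozhukov}.

For the envelopes, no grid is needed. Under the hypotheses of
Lemma~\ref{lem:drop}, both $\sup_{s\le t}\theta_n(s)$ and
$\inf_{s\ge t}\theta_n(s)$, taken over $s\in\T$, are within $\eps_n$ of
$\theta_n(t)$, so (A) and (C) alone give equivalence. In their discussion,
\citet{westling} raise the possibility that a condition like (A) suffices for
envelope and rearrangement corrections. This confirms it for envelopes, and for
rearrangements computed on a grid.

\subsection{The role of the Lipschitz condition}

Without (B), the correction equals the interpolation error of $\theta_0$, up to
a negligible term.

\begin{corollary}\label{cor:interp}
If (A) and (C) hold and $\omega_n=O_P(r_n^{-1})$, then
\[
\|(\theta_n^*-\theta_n)-(I_n\theta_0-\theta_0)\|_{\T}=o_P(r_n^{-1}).
\]
In particular, $\|\theta_n^*-\theta_n\|_{\T}=o_P(r_n^{-1})$ if and only if
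$\|I_n\theta_0-\theta_0\|_{\T}=o_P(r_n^{-1})$.
\end{corollary}

\section{Discussion}

We have reduced the asymptotic equivalence of the initial and corrected
estimators to a bound on the largest decrease of the initial estimator. Little
is lost in this reduction. As \citet{yang} note for sequences, a function within
$\eta$ of its isotonic regression is $2\eta$-monotone. The size of the
correction on the grid is therefore always between one half of the largest
decrease on the grid and the whole of it.

The form of the least-squares criterion plays almost no part. The proof of
Lemma~\ref{lem:clip} applies to every minimizer of any criterion that is
strictly increasing in each absolute residual, such as weighted least squares or
least absolute deviations. Condition (C), in contrast, is central to
Lemma~\ref{lem:drop}. Like the original theorem, our results do not address
targets with flat regions, where corrected estimators can behave quite
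differently; see \citet{dette} for the case of rearrangement.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:drop}]
Let $s\le t$, and cut the segment from $s$ to $t$ into
$\lfloor r_n\|t-s\|\rfloor+1$ equal pieces. Each piece lies in $\T$ and is
shorter than $1/r_n$, so $Z_n$ changes by at most $\eps_n$ across it. Hence, by
(C) and $r_n\eps_n\le K_0$,
\begin{align*}
\theta_n(s)-\theta_n(t)
&=[Z_n(s)-Z_n(t)]-[\theta_0(t)-\theta_0(s)]\\
&\le(r_n\|t-s\|+1)\,\eps_n-K_0\|t-s\|\ \le\ \eps_n.\qedhere
\end{align*}
\end{proof}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:clip}]
The function $u(t):=\max_{s\le t}f(s)$ is monotone and satisfies
$f\le u\le f+\eps$, so $f(t)$ belongs to $J_t:=[u(t)-\eps,u(t)]$ for every $t$.
Consider the competitor
\[
g:=\min\{u,\max\{f^*,u-\eps\}\},
\]
which is monotone because maxima and minima of monotone functions are monotone.
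If $f^*(t)\in J_t$, then $g(t)=f^*(t)$. Otherwise, $g(t)$ is the endpoint of
$J_t$ nearest to $f^*(t)$, and so $|g(t)-f(t)|<|f^*(t)-f(t)|$. Since $f^*$
minimizes the sum of squares, the second case never occurs. Thus $f(t)$ and
$f^*(t)$ both lie in $J_t$, an interval of length $\eps$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:main}]
On $E_n$, Lemmas~\ref{lem:drop} and~\ref{lem:clip} give
$\|\theta_n^*-\theta_n\|_{\T_n}\le\eps_n$. Since $I_n$ is linear and
$\theta_n^*=I_n\theta_n^*$,
\begin{equation}\label{eq:decomp}
\theta_n^*-\theta_n
=I_n(\theta_n^*-\theta_n)+(I_nZ_n-Z_n)+(I_n\theta_0-\theta_0).
\end{equation}
On $E_n$, the operator $I_n$ averages over grid points at distance at most
$2\omega_n<1/r_n$. The three terms are therefore uniformly bounded in absolute
value by $\eps_n$, $\eps_n$ and $2K_1\omega_n$, using respectively the bound on
the grid, the definition of $\eps_n$, and (B). This proves (i).

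For (ii), condition (A) with $\delta=1$ says that $r_n\eps_n=o_P(1)$, and
$r_n\omega_n=o_P(1)$ by hypothesis. Hence the probability that $E_n$ fails tends
to zero, and the second bound in (i) is $o_P(r_n^{-1})$.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:other} and~\ref{cor:interp}}
\label{app:cor}

\begin{proof}[\bfseries Proof of Corollary~\ref{cor:other}]
Isotonic regression entered the proof of Theorem~\ref{thm:main} only through
Lemma~\ref{lem:clip}. With $u$ as in the proof of that lemma, applying an
admissible map $\Phi$ to $u-\eps\le f\le u$ gives $u-\eps\le\Phi f\le u$. Thus
$|\Phi f-f|\le\eps$, and the lemma holds for $\Phi$.
\end{proof}

\begin{proof}[\bfseries Proof of Corollary~\ref{cor:interp}]
Let $D_n:=\|(\theta_n^*-\theta_n)-(I_n\theta_0-\theta_0)\|_{\T}$. Fix
$\delta>0$, and define $\eps_n$ and $E_n$ with $r_n/\delta$ in place of $r_n$.
The bounds on the first two terms of \eqref{eq:decomp} did not use (B), so
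$D_n\le2\eps_n$ on $E_n$. By (A), we still have $r_n\eps_n=o_P(1)$. Therefore,
for every $\eta>0$,
\[
\limsup_{n\to\infty}P(r_nD_n>\eta)
\le\limsup_{n\to\infty}P(2r_n\omega_n\ge\delta).
\]
The right-hand side tends to zero as $\delta\to\infty$, so $D_n=o_P(r_n^{-1})$.
The last assertion follows from the triangle inequality.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Chen et~al.(2018)]{chen}
Chen, X., Chernozhukov, V., Fern\'andez-Val, I., Kostyshak, S., and Luo, Y.
(2018). Shape-enforcing operators for generic point and interval estimators of
functions. arXiv:1809.01038.

\bibitem[Chernozhukov et~al.(2009)]{chernozhukov}
Chernozhukov, V., Fern\'andez-Val, I., and Galichon, A. (2009). Improving point
and interval estimators of monotone functions by rearrangement.
\emph{Biometrika}, 96(3):559--575.

\bibitem[Daouia and Park(2013)]{daouia}
Daouia, A. and Park, B.~U. (2013). On projection-type estimators of multivariate
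isotonic functions. \emph{Scandinavian Journal of Statistics}, 40(2):363--386.

\bibitem[Dette et~al.(2026)]{dette}
Dette, H., Kroll, M., and Volgushev, S. (2026). Limiting properties of monotone
rearrangements of estimators when the truth is flat. arXiv:2608.25811.

\bibitem[Robertson et~al.(1988)]{robertson}
Robertson, T., Wright, F.~T., and Dykstra, R.~L. (1988). \emph{Order Restricted
Statistical Inference}. Wiley.

\bibitem[Shi et~al.(2026)]{shi}
Shi, L., Liu, M., and Zhou, D. (2026). Inferential evaluation of
surrogate-derived models under covariate shift. arXiv:2608.15783.

\bibitem[Ubhaya(1974)]{ubhaya}
Ubhaya, V.~A. (1974). Isotone optimization.~I. \emph{Journal of Approximation
Theory}, 12:146--159.

\bibitem[Westling et~al.(2020)]{westling}
Westling, T., van der Laan, M.~J., and Carone, M. (2020). Correcting an
estimator of a multivariate monotone function with isotonic regression.
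\emph{Electronic Journal of Statistics}, 14(2):3032--3069. Statements and
numbering are cited from the preprint, arXiv:1810.09022.

\bibitem[Yang and Barber(2019)]{yang}
Yang, F. and Barber, R.~F. (2019). Contraction and uniform convergence of
isotonic regression. \emph{Electronic Journal of Statistics}, 13(1):646--677.
Numbering is cited from the preprint, arXiv:1706.01852.

\end{thebibliography}

\end{document}
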